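\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}

\title{Connectivity of the ReLU Transition Graph,\\ One Cut at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the connectivity theorem for the ReLU Transition Graph (RTG), whose nodes are the linear regions of a ReLU network and whose edges are shared facets. Adding a neuron cuts some regions in two. The two halves of a region are adjacent, and between them they keep all its neighbors, so the graph stays connected. The proof follows no path through input space and makes no generic choice. It applies to all weights and biases and determines the components exactly: the regions of codimension at most one form one component, and every other region is isolated. For networks in general position, the RTG is therefore connected, and each edge is a single neuron flip. We also show by small examples that the size, VC-dimension, and compression theorems originally stated for the RTG fail as written.
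\end{abstract}

\section{Introduction}

A ReLU network divides its input space into convex regions, one for each activation pattern that occurs. Dhayalkar~\cite{dhayalkar} organizes these regions into the \textbf{ReLU Transition Graph} (RTG). Theorem~2 of~\cite{dhayalkar} states that if the neurons' hyperplanes are non-degenerate, then any two regions are joined by a chain of regions in which consecutive members share a facet. That paper does not label a main theorem. We take it to be this one: it is the first that the introduction highlights, and the other three fail even for networks in general position (Section~\ref{sec:other}).

The proof in~\cite{dhayalkar} lists the regions met by an arbitrary line segment. This leaves a gap, because a segment can pass between two regions at a corner (Section~\ref{sec:corner}). The standard repair is to choose the segment generically. We show that the segment can be dropped. Connectivity already follows from the induction used to show that the regions are convex.

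We make three contributions. First, we prove the connectivity theorem from one observation about cutting a convex set (Lemma~1 and Theorem~1). Second, we determine how much non-degeneracy is needed, a term that~\cite{dhayalkar} leaves undefined. If regions are required to be full-dimensional, as is customary, none is needed. If every nonempty activation set counts as a region, it is necessary and sufficient that none has codimension two or more. General position guarantees this and also gives the version with single neuron flips (Corollary~1). Third, we give exact examples that mark the limits of these statements.

\section{Related Work}

Connectivity of the dual graph of a convex subdivision is classical. Our contribution is the shorter argument and the exact statement it gives for the RTG.

\paragraph{Connectivity via Generic Segments:}
The simplest complete proof we know of uses a segment that avoids all faces of codimension two. Casabella, Joswig, and Kastner~\cite{casabella}, for example, give it for polyhedral subdivisions. We compare it with ours in Section~\ref{sec:main}.

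\paragraph{Graphs of Linear Regions:}
Liu et al.~\cite{liu} study the same graph under the name dual graph. Xu et al.~\cite{xu} prove connectivity for one hidden layer by repeatedly finding a neighbor whose pattern is one bit closer to the target. For deeper networks, they traverse each parent region separately. Gaines and Bi~\cite{gaines} bound the diameter by $(n+1)^L$ for width $n$ and depth $L$ under genericity assumptions, which implies connectivity in that setting.

\paragraph{Subdivision and Edge Contraction:}
Building the regions neuron by neuron is standard, and so is their convexity~\cite{hanin,serra}. The ideas closest to ours are the observations that coarsening a subdivision contracts edges of its dual graph~\cite{casabella}, and that removing a neuron's bent hyperplane does the same~\cite{gaines}. Gaines and Bi use this removal in an induction that counts faces. Our step is such a contraction in reverse. We verify it directly for a single convex set, without a polyhedral complex, and use it as the whole proof of connectivity.

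\paragraph{Degenerate and Generic Networks:}
Stargalla, Hertrich, and Reichman~\cite{stargalla} compare definitions of a region and note that activation regions can be low-dimensional. Genericity of almost all networks is studied in~\cite{grigsby,masden}. That adjacent regions in general position differ in one bit appears in~\cite{jordan}. We reprove the forms of these known facts needed for Corollary~1.

\section{Preliminaries and Definitions}

Let $\sigma(t)=\max(t,0)$ and $d\ge1$. Number the hidden neurons $1,\dots,m$ layer by layer. Their pre-activations are continuous functions of the form
\[
z_i(x)=\beta_i+w_i\cdot x+\sum_{j<i}w_{ij}\,\sigma(z_j(x)),\qquad x\in\R^d .
\]
This includes fully connected networks of every width and depth, and it allows skip connections.

The dimension of a convex set is that of its affine hull, with $\dim\emptyset=-1$. Recall that a $d$-dimensional convex subset of $\R^d$ has nonempty convex interior, and has the same closure as that interior.

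\subsection{Definition 1: Activation Pattern and Linear Region}
The \emph{activation pattern} of $x$ has bits $a_i(x)=\mathbf 1[z_i(x)>0]$. A \emph{linear region} is a nonempty set $R_a=\{x: a(x)=a\}$ with $a\in\{0,1\}^m$. As in~\cite{dhayalkar}, its dimension is unrestricted.

\subsection{Definition 2: ReLU Transition Graph (RTG)}
Convex sets $A,B\subseteq\R^d$ are \emph{adjacent}, written $A\sim B$, if
\[
\dim\bigl(\overline A\cap\overline B\bigr)=d-1 .
\]
The \emph{RTG} is the graph $G=(V,E)$ of this relation on the linear regions, whose convexity is part of the proof below. This is Definition~3 of~\cite{dhayalkar}.

\subsection{Definition 3: Cut}
Let $U\subseteq\R^d$ be open and convex, and let $h$ be a nonconstant affine function with a zero in $U$. To \emph{cut} $U$ by $h$ is to replace it by its two halves
\[
U^+=U\cap\{h>0\},\qquad U^-=U\cap\{h<0\}.
\]

\subsection{Definition 4: General Position}
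For $a\in\{0,1\}^m$, define affine functions recursively by
\[
z_i^a(x)=\beta_i+w_i\cdot x+\sum_{j<i}w_{ij}\,a_j\,z_j^a(x).
\]
The network is in \emph{general position} if, for every $a$ and every $x\in\overline{R_a}$, the gradients of those $z_i^a$ that vanish at $x$ are linearly independent. Lemma~1 and Theorem~1 do not use this notion.

\section{Theoretical Framework}

\subsection{Lemma 1: Cutting Lemma}
\emph{Let $U$ be cut into $U^+$ and $U^-$. Then}
\begin{enumerate}
\item[(a)] \emph{$U^+\sim U^-$;}
\item[(b)] \emph{every convex set adjacent to $U$ is adjacent to $U^+$ or to $U^-$.}
\end{enumerate}
The proof is in Appendix~\ref{app:lemma}.

In graph terms, a cut replaces one node by two adjacent nodes that together keep all its neighbors. This cannot disconnect a graph.

\subsection{Theorem 1: RTG Connectivity}
\label{sec:main}
\emph{For every ReLU network on $\R^d$, the $d$-dimensional regions induce a nonempty connected subgraph of $G$. Each region of dimension $d-1$ is adjacent to one of them, and each region of smaller dimension is isolated. In particular, $G$ is connected if and only if every region has dimension at least $d-1$.}

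\smallskip
The proof is in Appendix~\ref{app:theorem}.

This is Theorem~2 of~\cite{dhayalkar} under the weakest possible hypothesis. Any notion of non-degeneracy that makes that theorem true must exclude regions of dimension below $d-1$, and we assume nothing else.

For comparison, a complete segment proof for the full-dimensional regions has four steps:
\begin{enumerate}
\item Show by induction on the neurons that the regions are convex.
\item Show that the closures of the full-dimensional regions cover $\R^d$.
\item Fix one endpoint inside the first region. Form its affine span with each intersection of two closed regions of codimension at least two, and show that the other endpoint can avoid all these spans.
\item Extract a chain of regions from the resulting cover of the segment by closed intervals.
\end{enumerate}
Our proof keeps step~1 and notes that each cut made there preserves connectivity. Steps~2--4 are replaced by Lemma~1, which involves one set, one hyperplane, and one neighbor. No avoidance or measure-zero argument is needed, and the way several regions meet at a corner is never examined.

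\subsection{Corollary 1: Connectivity by Single Neuron Flips}
\emph{In a network in general position, every region is $d$-dimensional, and adjacent regions have patterns that differ in exactly one bit. Hence any two regions are joined by a path in $G$ that flips one neuron at each step. For any fixed weights, general position holds for all bias vectors outside a finite union of hyperplanes in $\R^m$.}

\smallskip
The proof is in Appendix~\ref{app:corollary}.

The experiments in~\cite{dhayalkar} join two patterns when their Hamming distance is one. In general position, the graph given by this rule on all realized patterns contains $G$, so it is connected too.

\section{Examples}

\subsection{Illustration of Lemma 1: Regions Meeting at a Corner}
\label{sec:corner}
Let $f(x)=\sigma(x_1)+\sigma(x_2)$ on $\R^2$. The segment from $(-1,-1)$ to $(1,1)$ meets only $R_{00}$ and $R_{11}$, which are not adjacent. So an arbitrary segment need not give a walk in $G$, even in general position. Cutting has no such exceptional case. The first neuron cuts the plane and gives an edge. The second cuts one half-plane, giving a triangle, and then the other, giving a $4$-cycle.

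\subsection{Sharpness of Theorem 1 and Corollary 1}
For $f(x)=\sigma(x_1)+\sigma(x_2)+\sigma(-x_1-x_2)$ on $\R^2$, the region $R_{000}=\{0\}$ is isolated. Thus, if low-dimensional regions count as nodes, non-degeneracy must mean more than that each hyperplane has a nonzero normal.

For $f(x)=\sigma(x)+\sigma(2x)$ on $\R$, the only patterns are $00$ and $11$. The RTG is connected, but not by single flips. So the hypothesis of Corollary~1 cannot simply be dropped.

\subsection{Counterexamples to the Size, VC-Dimension, and Compression Theorems}
\label{sec:other}
The networks below have $d=1$ and are in general position.

\paragraph{Size:}
Theorem~1 of~\cite{dhayalkar} asserts $|V|\le\sum_{i=0}^d\binom ni^L$ for width $n$ and $L$ hidden layers. For $n=1$ and $L=2$, the bound is $2$. But $\sigma(1-\sigma(x))$ has three regions, $(-\infty,0]$, $(0,1)$, and $[1,\infty)$, on which it equals $1$, $1-x$, and $0$. The proof in~\cite{dhayalkar} reaches the known bound $\bigl(\sum_i\binom ni\bigr)^L$ (see~\cite{serra}) and then applies an inequality in the wrong direction.

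\paragraph{VC-Dimension:}
Theorem~3 of~\cite{dhayalkar} asserts $\operatorname{VC}(\mathcal F)\le\operatorname{diam}(G)$ for the function class $\mathcal F$ of the network. The RTG of $\sigma(x)$ has diameter $1$. Varying only the output layer gives the functions $s\,\sigma(x)+t$, which all have this RTG and whose signs shatter $\{0,1\}$. So $\operatorname{VC}(\mathcal F)\ge2$. If $\mathcal F$ is instead read as a single function, its VC-dimension is $0$ and the claim has no content.

\paragraph{Compression:}
Theorem~4 of~\cite{dhayalkar} asserts that $f$ is within some $\delta$, almost everywhere on $\R^d$, of a network with strictly fewer regions. For $f=\sigma$, that network has one region and is affine. Its distance from $\sigma(x)$ tends to infinity as $x\to+\infty$ or as $x\to-\infty$, so no finite $\delta$ works.

\section{Conclusion}
The graph of full-dimensional regions grows from a single node by repeatedly splitting a node into two adjacent nodes that keep its neighbors. This proves the RTG connectivity theorem for every width and depth. The same observation shows that regions of codimension at least two are the only obstruction.

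\section{Limitations}
The argument does not give the diameter bound of~\cite{gaines}. It concerns the exact RTG, and a graph built from finitely many sampled inputs may still be disconnected. The cutting step is elementary and may be folklore for binary space partitions, so we claim no priority for that step on its own.

\appendix
\section{Appendix}

\subsection{Proof of Lemma 1: Cutting Lemma}
\label{app:lemma}
Let $H=\{h=0\}$. Since $U$ is open, each point of $U\cap H$ can be approached from both halves. Hence
\[
U\cap H\;\subseteq\;\overline{U^+}\cap\overline{U^-}\;\subseteq\;H,
\qquad
\overline U=\overline{U^+}\cup\overline{U^-}.
\]
The set $U\cap H$ is nonempty and open in $H$, which gives (a).

For (b), let $W\sim U$ and $F=\overline W\cap\overline U$. If $F\subseteq\overline{U^-}$, then $W\sim U^-$. Otherwise, some ball $B$ centered at a point of $F$ misses $\overline{U^-}$, so
\[
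F\cap B\;\subseteq\;\overline W\cap\overline{U^+}\;\subseteq\;F.
\]
As $F$ is convex, $F\cap B$ has the same affine hull as $F$. Thus $W\sim U^+$. \qed

\subsection{Proof of Theorem 1: RTG Connectivity}
\label{app:theorem}
At stage $k=0,\dots,m$, partition $\R^d$ according to the first $k$ activation bits. Call the nonempty interiors of the parts \emph{chambers}. We show by induction that the parts are convex and that the chambers form a nonempty connected graph under $\sim$. At stage $0$, the only part and the only chamber is $\R^d$.

Let $C$ be a part at stage $k<m$, with interior $U$. The first $k$ bits are fixed on $C$, so $z_{k+1}$ agrees on $C$ with an affine function $h$. The next bit divides $C$ into the convex sets $C\cap\{h>0\}$ and $C\cap\{h\le0\}$. If $h$ is constant or has no zero in $U$, their interiors are $U$ and $\emptyset$ in some order. Otherwise, their interiors are $U^+$ and $U^-$.

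So the new chambers are obtained by cutting some of the old ones. Make these cuts one at a time. By Lemma~1, each replaces a node by two adjacent nodes that together keep all its neighbors, so the graph stays connected. This completes the induction. At stage $m$, the chambers are the interiors of the $d$-dimensional regions and have the same closures. These regions therefore induce a nonempty connected subgraph of $G$.

A region of dimension $d-1$ is adjacent to the initial chamber $\R^d$. By Lemma~1(b), it is still adjacent to some chamber after every cut. A region of smaller dimension is adjacent to nothing, since its closure has dimension below $d-1$. \qed

\subsection{Proof of Corollary 1: Connectivity by Single Neuron Flips}
\label{app:corollary}
Induction on $i$ shows that $z_i=z_i^a$ on $R_a$, hence on $\overline{R_a}$ by continuity, and that
\[
R_a=\{x:\ z_i^a(x)>0\text{ when }a_i=1,\quad z_i^a(x)\le0\text{ when }a_i=0\}.
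\]
Write $z_i^a(x)=g_i^a\cdot x+c_i^a$.

\emph{Full dimension.} Let $x\in R_a$ and $I=\{i:z_i^a(x)=0\}$, so that $a_i=0$ for $i\in I$. By independence, some $v$ satisfies $g_i^a\cdot v=-1$ for all $i\in I$. For small $\varepsilon>0$, the point $x+\varepsilon v$ satisfies all the displayed inequalities strictly. So every region is $d$-dimensional, and $G$ is connected by Theorem~1.

\emph{Single flips.} Let $R_a\sim R_b$ and $F=\overline{R_a}\cap\overline{R_b}$. If $a_i\ne b_i$, then $z_i$ is both nonnegative and nonpositive on $F$. So $z_i^a$ vanishes on $F$, and $g_i^a$ lies in the one-dimensional space normal to $F$. Independence at any point of $F$ allows at most one such $i$. Since $a\ne b$, there is exactly one.

\emph{Generic biases.} Fix the weights. The vectors $g_i^a$ do not depend on the biases, and $c_i^a$ is $\beta_i$ plus a linear combination of earlier biases. For each pair $(a,I)$ such that $(g_i^a)_{i\in I}$ is dependent, fix a nontrivial relation $\sum_{i\in I}\lambda_i g_i^a=0$. If the functions $z_i^a$ with $i\in I$ have a common zero, then $\sum_{i\in I}\lambda_i c_i^a=0$. This linear equation in the biases is nontrivial: for the largest $i$ with $\lambda_i\ne0$, the coefficient of $\beta_i$ is $\lambda_i$. There are finitely many pairs $(a,I)$, and general position holds outside the corresponding hyperplanes. \qed

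\end{document}
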